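# Exact Sample Complexity of Best Arm Identification with Possibly Biased Offline Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many online samples fixed-confidence best arm identification needs when Gaussian offline data with a known bias bound are available. The answer is the value $T^\star(L)$ of an explicit convex program, where $L=\log(1/\delta)$. Every $\delta$-PAC algorithm needs $T^\star(L-1)$ samples in expectation. Our Screen-and-Track algorithm uses at most $T^\star(L+\widetilde O(\sqrt L))+k+3$ on $k$ arms. This bound is non-asymptotic, has leading constant one, and is uniform over the amount and the bias of the offline data. It closes the gap left by Yang, Tan and Cheung (2025), and an impossibility result shows that the shift in $L$ is unavoidable. When the offline sample sizes are proportional to $L$, we also find the exact coefficient of $\sqrt L$ in the optimal sample complexity.

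## 1 Introduction

In best arm identification (BAI), a decision maker (DM) samples $k$ arms sequentially and must name the one with the largest mean, erring with probability at most $\delta$. The DM often starts with records from a related environment, such as an earlier trial on another population. These records can replace costly online samples, but only as far as their bias is under control.

Yang et al. (2025) formalized this problem. Arm $i$ has online mean $\mu_i$ and gap $\Delta_i$ to the best arm, arm 1. It comes with $m_i$ offline samples of mean $\nu_i$, and the DM knows a bound $V_i\ge|\nu_i-\mu_i|$. With $L=\log(1/\delta)$ and $\eta_i=V_i+\nu_i-\mu_i$, their main theorem bounds the expected stopping time of their LUCB-H algorithm by

$$
O\Big(\sum_{i\ne1}\Big(\frac{L}{\Delta_i^2}-m_i\Big(1-\frac{4\eta_i}{\Delta_i}\Big)_+\Big)\Big).\tag{1.1}
$$

Their lower bound has a different saving term:

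$$
\Omega\Big(\sum_{i\ne1}\Big(\frac{2L}{\Delta_i^2}-m_i\frac{(\nu_1-\nu_i)_+^2}{\Delta_i^2}\Big)\Big).\tag{1.2}
$$

Both bounds are differences, so constants matter. A constant factor in either term can separate an instance that needs almost no online samples from one that needs order $L$. Our aim is a characterization that loses no such factor. It is expressed through a function $T^\star$, defined in Section 2, and a logarithmic quantity $\ell$ that does not depend on the offline data.

We first prove an impossibility result (Proposition 3.1). Even when $T^\star$ vanishes at a level exceeding $L$ by order $\sqrt{L\ell}$, every algorithm may need an unbounded number of online samples.

We then present Screen-and-Track and prove our main result (Theorem 4.1). For a universal constant $C$,

$$
\mathbb E[\tau_\delta]\le T^\star\big(L+C\sqrt{L\ell}+C\min\{\ell\log k,\ L+\ell\}\big)+k+3 .
$$

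Finally, we show that every $\delta$-PAC algorithm needs $T^\star(L-1)$ samples (Theorem 5.1). For offline sample sizes proportional to $L$, the optimal sample complexity is $t^*L+\kappa\sqrt L+o(\sqrt L)$ with explicit $t^*$ and $\kappa$ (Theorem 5.2). To our knowledge, Theorems 4.1 and 5.2 are new even for unbiased offline data.

### 1.1 Related Work

Besides Yang et al. (2025), the closest work is Agrawal et al. (2023), who treat unbiased offline data. For $V=0$, our program is the Gaussian case of theirs. Their algorithm is first-order optimal as $\delta\to0$, with an instance-dependent remainder and under conditions on the offline sample size. They cover exponential families and adaptively collected offline data, which we do not.

In regret minimization, Cheung and Lyu (2024) introduced the valid bias bound and the discrepancy $\eta_i$. Prevost et al. (2025) obtained sharp asymptotic regret bounds. The truncated quadratic cost of moving an offline mean, which enters $T^\star$, appears in their lower bound.

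Our algorithm borrows several tools from purely online BAI:

- likelihood-ratio stopping and cumulative tracking (Chernoff, 1959; Garivier and Kaufmann, 2016);
- optimistic allocations and their analysis on a sequence of good events (Degenne et al., 2019);
- LUCB and its threshold argument (Kalyanakrishnan et al., 2012; Jamieson and Nowak, 2014);
- the separation of search from verification (Karnin, 2016).

Finite-confidence analyses of tracking, such as Degenne et al. (2019) and Poiani et al. (2025), have remainders with polynomial factors of $k$. Such remainders can swamp $T^\star$ once the offline data have done most of the work. Our analysis instead charges every loss, apart from $k+3$ pulls, to the argument of $T^\star$.

Without offline data, Aronow et al. (2026) and Yao et al. (2026) determined the instance-wise complexity up to constant factors. Their bounds are better than ours for constant $\delta$, but do not give the leading constant.

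Second-order sequential design goes back to Keener (1984), for finitely many hypotheses. Square-root terms given by an expected Gaussian maximum occur in multihypothesis testing (Dragalin et al., 2000). Theorem 5.2 is an analogue with composite hypotheses, adaptive sampling and offline data.

## 2 Formulation

There are $k\ge2$ arms. In the warm-start phase, the DM receives $m_i\ge0$ samples from $\mathcal N(\nu_i,1)$ for each arm $i$. In the online phase, a pull of arm $i$ returns a sample from $\mathcal N(\mu_i,1)$. All samples are independent. Yang et al. (2025) write $T_S(i)$, $\mu^{\rm off}(i)$ and $\mu^{\rm on}(i)$ for $m_i$, $\nu_i$ and $\mu_i$.

The DM knows $m$, $V\in[0,\infty)^k$ and $\delta\in(0,1/e]$. An instance is *valid* if $|\nu_i-\mu_i|\le V_i$ for all $i$ and $\mu$ has a unique maximum. An algorithm stops after $\tau_\delta$ online pulls and outputs $\hat I$. It is *$\delta$-PAC* if, on every valid instance, it stops and outputs the best online arm with probability at least $1-\delta$. Probabilities cover both phases.

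For the analysis, order the arms so that $\mu_1>\mu_2\ge\dots\ge\mu_k$. Let $\Delta_j=\mu_1-\mu_j$ for $j\ne1$, let $\Delta_1=\Delta_2$, and put

$$
H=\sum_{j\ne1}\Delta_j^{-2},\qquad K=k(L+12),\qquad \ell=\log\big(K(1+H)\big),\qquad q(y)=\tfrac12(y_+)^2 .
$$

With $a_i=\nu_i-V_i$ and $b_i=\nu_i+V_i$, validity gives $a_i\le\mu_i\le b_i$. We write $|n|=\sum_i n_i$ for $n\in\mathbb R_+^k$.

For an arm $h$ and a level $z\ge0$, let $\mathsf P(h,\mu,a,b,z)$ be the problem of minimizing $|n|$ over $n\in\mathbb R_+^k$ subject to

$$
n_hq(\mu_h-x)+m_hq(a_h-x)+n_jq(x-\mu_j)+m_jq(x-b_j)\ge z
\quad\text{for all }j\ne h,\ x\in\mathbb R.\tag{2.1}
$$

For the true parameters and $h=1$, denote the left side by $I_j(n,x)$ and the optimal value by $T^\star(z)$.

The quantity $I_j(n,x)$ is the information against an instance in which arms 1 and $j$ tie at $x$. Offline samples count only when $x$ is so far away that the offline mean must move too. As $I_j(n,\cdot)$ is nonincreasing to the left of $\mu_j$ and nondecreasing to the right of $\mu_1$, only $x\in[\mu_j,\mu_1]$ matters.

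Put $\eta_j=b_j-\mu_j$ for $j\neq1$, as in (1.1), and $\eta_1=\mu_1-a_1$. Lemma A.1 shows that

$$
\sum_{i=1}^k\Big(\frac{2z}{\Delta_i^2}-m_i\Big(1-\frac{\eta_i}{\Delta_i}\Big)_+^2\Big)_+
\le T^\star(z)\le
\sum_{i=1}^k\Big(\frac{8z}{\Delta_i^2}-m_i\Big(1-\frac{2\eta_i}{\Delta_i}\Big)_+^2\Big)_+ .\tag{2.2}
$$

## 3 An Impossibility Result

One might hope for an algorithm that uses $O(T^\star(L)+k)$ samples. We show that none exists.

Consider the *symmetric instance*: two arms with gap $\Delta$, $\nu=\mu$, $V_1=V_2=v<\Delta/2$ and $m_1=m_2=m$. Here $H=\Delta^{-2}$ and

$$
T^\star(z)=\frac{8}{\Delta^2}(z-z_0)_+,\qquad z_0=\frac{m(\Delta-2v)^2}{4}.\tag{3.1}
$$

Indeed, the constraint at the midpoint of the two means reads $|n|\Delta^2/8+z_0\ge z$. When $n_1=n_2$, convexity and symmetry make this the tightest constraint.

**Proposition 3.1.** *There is a universal $L_0$ with the following property. Let $L\ge L_0$, $0<\Delta\le1$, $0\le v<\Delta/2$ and $\log(HL)\le L$. Then for some $m$, the symmetric instance has*

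$$
T^\star\Big(L+\tfrac14\sqrt{L\log(HL)}\Big)=0,
$$

*and yet every $\delta$-PAC algorithm has $\mathbb E[\tau_\delta]\ge(HL)^{1/4}$ on it.*

The proof is in Appendix B. The offline evidence fluctuates on the scale $\sqrt L$. A shortfall must be made up with online samples, while a surplus cannot push the cost below zero.

In the range of the proposition, $\ell\le2\log(HL)$. Hence a general bound of the form $O(T^\star(L+s)+k)$ requires a shift $s$ of order $\sqrt{L\ell}$.

## 4 Design and Analysis of the Screen-and-Track Algorithm

Let $N_i$ and $\hat\mu_i$ be the current online count and sample mean of arm $i$. Let $\hat\nu_i$ be its offline sample mean (arbitrary if $m_i=0$), and set $\hat a_i=\hat\nu_i-V_i$ and $\hat b_i=\hat\nu_i+V_i$.

LUCB-H chooses between an online and a pooled confidence bound. We instead add the evidence from the two sources. The evidence against lowering or raising the mean of arm $i$ to $x$ is

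$$
F_i^{\rm lo}(x)=N_iq(\hat\mu_i-x)+m_iq(\hat a_i-x),\qquad
F_i^{\rm up}(x)=N_iq(x-\hat\mu_i)+m_iq(x-\hat b_i).
$$

The evidence that $i$ beats $j$ is $Z_{ij}=\inf_x\{F_i^{\rm lo}(x)+F_j^{\rm up}(x)\}$.

The algorithm uses the nondecreasing sequences

$$
\ell_t=\log(Kt),\qquad \beta_t=L+12\ell_t,\qquad \epsilon_t=\ell_t/\beta_t,
$$

$$
\gamma_t=\min\{\beta_t,\,12\ell_t\log(ek)\},\qquad
B_t=L+700\big(\sqrt{\beta_t\ell_t}+\ell_t\log(ek)\big).
$$

In round $t$, let $\mathrm{LCB}_t(i)$ and $\mathrm{UCB}_t(i)$ be the unique solutions of $F_i^{\rm lo}(x)=\gamma_t$ and $F_i^{\rm up}(x)=\gamma_t$, respectively.

**Algorithm 1 (Screen-and-Track).**

*Input:* $V$, $\delta$ and the offline samples.

Pull each arm once and set $W_i(0)=0$. For $t=1,2,\dots$:

1. If some arm $i$ has $Z_{ij}\ge\beta_t$ for all $j\ne i$, stop and output $i$.
2. Let $h$ and $h'$ have the largest and second largest $\mathrm{UCB}_t$.
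3. *Screening.* If $\mathrm{LCB}_t(h)<\mathrm{UCB}_t(h')$, let $p^t$ put mass $1/2$ on each of $h$ and $h'$.
4. *Tracking.* Otherwise set
$$\tilde\mu_h^t=\hat\mu_h+\sqrt{12\ell_t/N_h},\qquad \tilde\mu_j^t=\hat\mu_j-\sqrt{12\ell_t/N_j}\quad(j\ne h).$$
Let $n^t$ solve $\mathsf P(h,\tilde\mu^t,\hat a,\hat b,B_t)$ and set $p^t=n^t/|n^t|$. If the program is infeasible, take $p^t$ uniform.
5. Set $w_i^t=(1-\epsilon_t)p_i^t+\epsilon_t/k$ and $W_i(t)=W_i(t-1)+w_i^t$. Pull once each arm whose $\lfloor W_i\rfloor$ has increased.

In step 4 we have $n^t\ne0$. Otherwise the offline evidence alone would reach $B_t\ge\beta_t$, and step 1 would have stopped.

Screening finds the best arm at the low level $\gamma_t$, where losing a constant factor is cheap. Tracking then certifies it at the optimal rate. Each constraint in (2.1) involves only two arms, so the error due to optimism does not accumulate over all $k$ arms.

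**Theorem 4.1.** *Algorithm 1 is $\delta$-PAC. There is a universal constant $C$ such that, for all $k$, $m$, $V$, $\delta$ and every valid instance,*

$$
\mathbb E[\tau_\delta]\le T^\star\Big(L+C\sqrt{L\ell}+C\min\{\ell\log k,\ L+\ell\}\Big)+k+3 .\tag{4.1}
$$

The proof is in Appendix C.

Let $L^+$ be the argument of $T^\star$ in (4.1). It does not depend on $m$, $V$ or $\nu$. It is always $O(L+\ell)$, and it is $(1+o(1))L$ whenever $\ell\log k=o(L)$. If $L\ge\ell\log^2k$, then $L^+-L=O(\sqrt{L\ell})$, the order that Proposition 3.1 shows to be necessary.

To compare with (1.1), combine (4.1) with (2.2):

$$
\mathbb E[\tau_\delta]\le\sum_{i=1}^k\Big(\frac{8L^+}{\Delta_i^2}-m_i\Big(1-\frac{2\eta_i}{\Delta_i}\Big)_+^2\Big)_++k+3 .
$$

Even this relaxation improves the saving in (1.1), because $(1-2u)_+^2\ge(1-4u)_+$, strictly for $0<u<1/2$. The printed bound (1.1) suppresses logarithms of $k$ and of the gaps, and has no term for the best arm. Theorem 5.1 and (2.2) show that such a term is necessary.

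## 5 Lower Bound of Any $\delta$-PAC Algorithm

**Theorem 5.1.** *On every valid instance, every $\delta$-PAC algorithm satisfies $\mathbb E[\tau_\delta]\ge T^\star(L-1)$.*

The proof, a standard change of measure, is in Appendix D.

The function $T^\star$ is $8H$-Lipschitz (Lemma A.1). Therefore Algorithm 1 exceeds the best $\delta$-PAC algorithm for the instance by at most

$$
O\big(H(\sqrt{L\ell}+\ell\log k)+k\big)
$$

samples. For fixed online means this is $o(L)$, uniformly over $m$, $V$ and $\nu$.

**Remark 5.1.** The alternative instance behind (1.2) need not respect $V$. When it does, $\Delta_i-\eta_i\le(\nu_1-\nu_i)_+$, so the saving on the left of (2.2) is already no larger than that in (1.2).

Yang et al. (2025) conjectured that the saving in (1.2) is always at least that in (1.1). This fails. Take two arms with $\nu_2=\mu_2$, $V_2=0$, $\nu_1=\mu_1-\Delta/2$ and $V_1=\Delta/2$. The two savings are then $m_2/4$ and $m_2$.

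We next identify the second-order term. Fix a valid instance and $\rho\in\mathbb R_+^k$. Let $m_i=\lfloor\rho_iL\rfloor$ and $\delta\to0$. Define

$$
\phi_j(w,x)=w_1q(\mu_1-x)+\rho_1q(a_1-x)+w_jq(x-\mu_j)+\rho_jq(x-b_j),
$$

$$
g_j(w)=\min_x\phi_j(w,x),\qquad t^*=\min\{|w|:\ w\in\mathbb R_+^k,\ g_j(w)\ge1\text{ for all }j\ne1\}.
$$

By Lemma E.1, the minimizer $w^*$ is unique, and $\phi_j(w^*,\cdot)$ has a unique minimizer $x_j\in(\mu_j,\mu_1)$. Put $u_j=\mu_1-x_j$, $v_j=x_j-\mu_j$ and $J=\{j\ne1:g_j(w^*)=1\}$.

Let $\Lambda$ be the set of Lagrange multipliers, namely those $\lambda\in\mathbb R_+^J$ for which

- $\frac12\sum_{j\in J}\lambda_ju_j^2\le1$, with equality if $w_1^*>0$;
- $\frac12\lambda_jv_j^2\le1$ for each $j\in J$, with equality if $w_j^*>0$.

With independent standard normal variables $\xi_i,\xi_i'$, set

$$
G_j=\sqrt{w_1^*}\,u_j\xi_1+\sqrt{\rho_1}\,(a_1-x_j)_+\xi_1'+\sqrt{w_j^*}\,v_j\xi_j+\sqrt{\rho_j}\,(x_j-b_j)_+\xi_j',
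$$

$$
\kappa=\mathbb E\Big[\max_{\lambda\in\Lambda}\sum_{j\in J}\lambda_jG_j\Big].
$$

If $J$ is empty, then $t^*=\kappa=0$.

**Theorem 5.2.** *(a) Every family of $\delta$-PAC algorithms satisfies*

$$\mathbb E[\tau_\delta]\ge t^*L+\kappa\sqrt L-o(\sqrt L).$$

*(b) There is a $\delta$-PAC algorithm, with the same inputs as Algorithm 1, that satisfies*

$$\mathbb E[\tau_\delta]=t^*L+\kappa\sqrt L+o(\sqrt L)$$

*for every valid instance and every $\rho$.*

*Moreover, $\kappa>0$ if $\Lambda$ has more than one point, and $\kappa=0$ otherwise.*

The proof is in Appendix E. Part (b) uses a separate three-stage algorithm, whose guarantee is asymptotic.

## 6 Numerical Examples

The following values come from the formulas above, not from simulation.

**Symmetric instance.** Take $v=\Delta/3$, so that (1.1) gives no saving. Then $z_0=m\Delta^2/36$. If $m\ge72L/\Delta^2$, Theorem 4.1 gives $\mathbb E[\tau_\delta]\le5$ for all small $\delta$, whereas (1.1) grows like $L$.

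At the critical size $m=\lfloor36L/\Delta^2\rfloor$, we have $t^*=0$, $\Lambda=[0,8/\Delta^2]$ and $G_2\sim\mathcal N(0,2)$. The optimal sample complexity is therefore $(8+o(1))\Delta^{-2}\sqrt{L/\pi}$.

**Group 1 of Yang et al. (2025).** Here $\mu=(0.8,0.4,0.4,0.4,0.4)$ and $V=(0.4,0.2,0.2,0.2,0.2)$. Take $m_i=\lfloor25L\rfloor$.

(a) *Misleading bias,* $\nu=(0.4,0.6,0.6,0.6,0.6)$. The offline terms vanish on $[0.4,0.8]$. We get $w_1^*=37.5$ and $w_j^*=18.75$, so the optimum is $112.5L+o(\sqrt L)$.

(b) *Beneficial bias,* $\nu=(0.9,0.2,0.2,0.2,0.2)$. We get $w^*=(25,0,0,0,0)$, $x_j=0.6$, $\Lambda=\{\lambda\ge0:\sum_j\lambda_j=50\}$ and $G_j=\xi_1+\xi_j'$. The optimum is

$$
25L+\kappa\sqrt L+o(\sqrt L),\qquad \kappa=50\,\mathbb E\max_{2\le j\le5}\xi_j'\approx51.5 .
$$

To first order, only the best arm should be sampled. On this instance (1.2) is negative, and the proof of (1.1) budgets about $175L$ pulls for each suboptimal arm.

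## 7 Conclusions

One convex program gives the sample complexity of Gaussian BAI with possibly biased offline data, up to a small shift of the confidence level and $k+3$ pulls. A shift of order $\sqrt{L\ell}$ is necessary. In the proportional regime, the multipliers of the program also give the exact second-order term.

We have not optimized the numerical constants, which are large. We do not claim that the term $\min\{\ell\log k,L+\ell\}$ is necessary. It also remains open whether one algorithm can achieve both Theorem 4.1 and Theorem 5.2(b).

## Appendix A: Preliminaries

We generate each arm's online rewards in advance and write $\hat\mu_{i,n}$ for the mean of the first $n$.

**Lemma A.1.** *The function $T^\star$ is convex and nondecreasing, with $T^\star(0)=0$. For $y,z\ge0$ and $r\ge1$,*

$$
T^\star(y)+T^\star(z)\le T^\star(y+z)\le T^\star(z)+8Hy,\qquad rT^\star(z)\le T^\star(rz).
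$$

*Moreover, (2.2) holds.*

*Proof.* The constraints are jointly linear in $(n,z)$, which gives convexity. Monotonicity and $T^\star(0)=0$ are clear. A convex function vanishing at zero is superadditive and satisfies the last inequality.

For the Lipschitz bound, add $4y/\Delta_i^2$ to every $n_i$, at a total cost of at most $8Hy$. Since $q(\mu_1-x)+q(x-\mu_j)\ge\Delta_j^2/4$, each $I_j(n,x)$ grows by at least $y$.

The left side of (2.2) follows from the constraints $(j,x)=(j,\mu_1)$ and $(2,\mu_2)$, each of which involves one arm only. For the right side, let $n_i$ be the $i$th summand. If $x\ge(\mu_1+\mu_j)/2$, the two terms of arm $j$ sum to at least $z$. Otherwise $\mu_1-x\ge\Delta_1/2$, and the two terms of arm 1 do. ∎

**Lemma A.2.** *For $c_r\ge0$ and real $y_r,e_r$,*

$$
\Big|\sqrt{\textstyle\sum_rc_rq(y_r+e_r)}-\sqrt{\textstyle\sum_rc_rq(y_r)}\Big|\le\sqrt{\tfrac12\textstyle\sum_rc_re_r^2}.
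$$

*Proof.* Use the Euclidean triangle inequality and the fact that $y\mapsto y_+$ is 1-Lipschitz. ∎

For $j\ne1$ and $x\in[\mu_j,\mu_1]$, define the alternative $Q_{j,x}$ as follows. Move $\mu_1$ and $\mu_j$ to $x$, lower $\nu_1$ by $(a_1-x)_+$, and raise $\nu_j$ by $(x-b_j)_+$.

Let $s_1=1$ and $s_j=-1$ for $j\ne1$. Put $S_i(n)=s_in(\hat\mu_{i,n}-\mu_i)$, with $S_i(0)=0$, and $S_i'=s_im_i(\hat\nu_i-\nu_i)$. At online counts $n$, the log-likelihood ratio of the true instance against $Q_{j,x}$ is $I_j(n,x)+R_j(n,x)$, where

$$
R_j(n,x)=(\mu_1-x)S_1(n_1)+(a_1-x)_+S_1'+(x-\mu_j)S_j(n_j)+(x-b_j)_+S_j'.\tag{A.1}
$$

**Lemma A.3.** *Every $\delta$-PAC algorithm satisfies $Q_{j,x}(\tau_\delta<\infty,\hat I=1)\le\delta$.*

*Proof.* The alternative respects $V$. For arm 1, either $x\in[a_1,b_1]$ and $\nu_1$ is unchanged, or the new offline mean is $x+V_1$. Arm $j$ is symmetric.

Under $Q_{j,x}$, some arm $i\ne1$ has maximal online mean. Raising both means of $i$ by $\varepsilon>0$ gives a valid instance with best arm $i$. On that instance, $\{\tau_\delta\le n,\hat I=1\}$ has probability at most $\delta$. This event depends on finitely many samples, so its probability is continuous in $\varepsilon$. Let $\varepsilon\to0$ and then $n\to\infty$. ∎

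## Appendix B: Proof of Proposition 3.1

Write $r=\log(HL)$, so that $\log L_0\le r\le L$. Increasing $m$ by one increases $z_0$ by at most $1/4$. We can therefore choose $m$ with

$$
L+\tfrac14\sqrt{Lr}\le z_0\le L+\tfrac12\sqrt{Lr}.
$$

The first claim follows from (3.1).

Let $n=\lfloor H\sqrt L\rfloor$, and let $Q$ be the alternative at the midpoint of the two means. Apart from internal randomization, the event $E=\{\tau_\delta\le n,\hat I=1\}$ depends only on the offline data and the first $n$ rewards of each arm. Under the true instance and under $Q$, these form Gaussian vectors with identity covariance. The distance $d$ between their means satisfies

$$
d=\sqrt{2z_0+n\Delta^2/2}\le\sqrt{2L+\sqrt{Lr}+\sqrt L/2}\le\sqrt{2L}+\sqrt{r/8}+\tfrac12 .
$$

Let $\bar\Phi$ be the standard normal tail, and define $y_\delta$ by $\bar\Phi(y_\delta)=\delta$. For large $L_0$, we have $y_\delta\ge\sqrt{2L}-1/2$.

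Since $Q(E)\le\delta$ by Lemma A.3, the Neyman–Pearson lemma gives $\mathbb P(E)\le1-\bar\Phi(d-y_\delta)$. Hence

$$
\mathbb P(\tau_\delta>n)\ge\bar\Phi\big(\sqrt{r/8}+1\big)-\delta\ge e^{-r/4}.
$$

The last step holds for large $L_0$, because the normal tail is $e^{-(1+o(1))r/16}$ and $\delta\le e^{-r}$. Finally, $H\ge1$ gives

$$\mathbb E[\tau_\delta]\ge H\sqrt L\,e^{-r/4}\ge(HL)^{1/4}.\qquad∎$$

## Appendix C: Proof of Theorem 4.1

Here $C$ denotes a universal constant that may change from line to line.

At the start of round $t$, arm $i$ has been pulled $N_i(t)=1+\lfloor W_i(t-1)\rfloor$ times. Thus

$$
\max\{W_i(t-1),\,W_i(t)/2\}\le N_i(t)\le t,\qquad \sum_iN_i(t)\le k+t-1.\tag{C.1}
$$

We first treat correctness.

**Lemma C.1.** *With probability at least $1-\delta/2$, we have $Z_{i1}<\beta_t$ for all $i\ne1$, all $t\ge1$ and all online counts in $\{1,\dots,t\}^k$.*

*Proof.* Fix $i$ and the counts $N_i,N_1$. Since $a_i\le\mu_i\le\mu_1\le b_1$,

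$$
Z_{i1}\le F_i^{\rm lo}(\mu_1)+F_1^{\rm up}(\mu_1)\le\tfrac12\sum_{r\in\{1,i\}}\big(N_r(\hat\mu_r-\mu_r)^2+m_r(\hat\nu_r-\nu_r)^2\big).
$$

The right side is stochastically dominated by $\chi_4^2/2$, whose tail at $\beta$ is $(1+\beta)e^{-\beta}$.

As $\beta_t$ increases, it suffices to take $t=\max\{N_i,N_1\}$. At most $2t$ pairs of counts have this maximum, and $1+\beta_t\le13Kt$. Since $K\ge24$, the failure probability is at most

$$
\sum_{t\ge1}2kt\cdot13Kt\cdot\delta(Kt)^{-12}\le\delta/2.\qquad∎
$$

So the algorithm outputs a wrong arm with probability at most $\delta/2$. The bound below shows that it stops almost surely.

For an integer $T\ge1$, let $\mathcal E_T$ be the event that

$$
n(\hat\mu_{i,n}-\mu_i)^2\le6\ell_T\quad\text{and}\quad m_i(\hat\nu_i-\nu_i)^2\le6\ell_T\qquad\text{for all }i\text{ and }n\le T.
$$

A union bound gives $\mathbb P(\mathcal E_T^c)\le4kT(KT)^{-3}$, so $\sum_T\mathbb P(\mathcal E_T^c)\le1$.

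In Lemmas C.2–C.4, we assume that $\mathcal E_T$ holds and that the algorithm does not stop in rounds $1,\dots,T$. Write $\epsilon=\epsilon_T\in[2/K,1/12]$, and consider the window

$$\mathcal W=\{t:\epsilon T\le t<T\}.$$

For $\epsilon T/2\le t\le T$, we have $Kt\ge\max\{K,T\}\ge\sqrt{KT}$. Consequently

$$
\ell_t\ge\ell_T/2,\qquad\beta_t\ge\beta_T/2,\qquad\epsilon/2\le\epsilon_t\le\epsilon,\qquad\gamma_t\ge6\ell_T.\tag{C.2}
$$

On $\mathcal E_T$, both $F_i^{\rm lo}(\mu_i)$ and $F_i^{\rm up}(\mu_i)$ are at most $6\ell_T$. Therefore

$$
\mathrm{LCB}_t(i)\le\mu_i\le\mathrm{UCB}_t(i)\qquad\text{for all }i\text{ and }t\in\mathcal W.\tag{C.3}
$$

**Lemma C.2.** *The window contains at most $3T^\star(8\gamma_T)$ screening rounds.*

*Proof.* Let $n$ attain $T^\star(8\gamma_T)$. Split $I_j(n,x)=f_1(x)+f_j(x)$ into the terms of arm 1 and those of arm $j$.

We have $f_1(\mu_1)=0$. Also $f_1(\mu_2)\ge8\gamma_T$, because $f_2(\mu_2)=0$. Choose $c<\mu_1$ with $f_1(c)=4\gamma_T$. Feasibility of $n$ gives $f_j(c)\ge4\gamma_T$ for every $j\ne1$.

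Let $t\in\mathcal W$. If $j\ne1$ and $N_j(t)\ge n_j$, then Lemma A.2 and $\gamma_T\ge12\ell_T$ give

$$
\sqrt{F_j^{\rm up}(c)}\ge2\sqrt{\gamma_T}-\sqrt{6\ell_T}>\sqrt{\gamma_t},
$$

so $\mathrm{UCB}_t(j)<c$. In the same way, $N_1(t)\ge n_1$ implies $\mathrm{LCB}_t(1)>c$.

Now let $t$ be a screening round. We claim that $N_i(t)<n_i$ for some $i\in\{h,h'\}$.

- If $h\ne1$, then $\mathrm{UCB}_t(h)\ge\mathrm{UCB}_t(1)\ge\mu_1>c$, so $i=h$ works.
- If $h=1$ and the claim fails, then $\mathrm{LCB}_t(h)>c>\mathrm{UCB}_t(h')$, contrary to screening.

For this arm, $W_i(t-1)<\lceil n_i\rceil-1$ and $w_i^t\ge(1-\epsilon)/2\ge1/3$. This can happen at most $3n_i$ times. Sum over $i$. ∎

**Lemma C.3.** *For every arm $i$,*

$$
\sum_{t\in\mathcal W}\frac{w_i^t}{\sqrt{N_i(t)}}\le2\sqrt{2N_i(T)},\qquad
\sum_{t\in\mathcal W}\frac{w_i^t}{N_i(t)}\le2\big(\log(ek)+2\epsilon^{-1/2}\big).
$$

*Proof.* By (C.1), the first sum is at most $\sqrt2\int_0^{W_i(T-1)}s^{-1/2}\,ds\le2\sqrt{2N_i(T)}$.

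For the second, let $t_0$ be the first round of the window, which we may assume nonempty. There are at least $\epsilon T/2$ integers in $[\epsilon T/2,t_0]$. Each of these rounds gives arm $i$ weight at least $\epsilon/(2k)$, so $W_i(t_0)\ge\epsilon^2T/(4k)$. By (C.1),

$$
\sum_{t\in\mathcal W}\frac{w_i^t}{N_i(t)}\le2\sum_{t\in\mathcal W}\frac{w_i^t}{W_i(t)}
\le2\Big(1+\log\frac{T}{W_i(t_0)}\Big)\le2\Big(\log(ek)+2\log\frac2\epsilon\Big).
$$

Finally, $\log(2/\epsilon)\le\epsilon^{-1/2}$ for $\epsilon\le1/12$. ∎

Define $y_T=(\sqrt{B_T}+\sqrt{6\ell_T})^2$ if $\beta_T>6\ell_T\log(ek)$, and $y_T=0$ otherwise.

**Lemma C.4.** *The window contains at most $T^\star(y_T)/(1-\epsilon)$ tracking rounds.*

*Proof.* Suppose first that $\beta_T\le6\ell_T\log(ek)$. By (C.2), $\gamma_t=\beta_t$ throughout the window. If $\mathrm{LCB}_t(h)\ge\mathrm{UCB}_t(h')$, then for each $j\ne h$, every $x$ satisfies $x\le\mathrm{LCB}_t(h)$ or $x\ge\mathrm{UCB}_t(j)$. This gives $Z_{hj}\ge\beta_t$, and the algorithm would have stopped. So the window has no tracking rounds.

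In the other case, let $\mathcal P$ be the set of tracking rounds in the window, and suppose that $|\mathcal P|>T^\star(y_T)/(1-\epsilon)$. We derive a contradiction in three steps.

*Step 1: each plan is cheap.* Let $t\in\mathcal P$. If $h\ne1$, then (C.3) gives $\mu_h\ge\mathrm{LCB}_t(h)\ge\mathrm{UCB}_t(1)\ge\mu_1$, which is impossible. So $h=1$.

By (C.2) and $\mathcal E_T$, we have $\tilde\mu_1^t\ge\mu_1$ and $\tilde\mu_j^t\le\mu_j$. Replacing $\mu$ by $\tilde\mu^t$ thus only increases the left side of (2.1). By Lemma A.2, replacing $a,b$ by $\hat a,\hat b$ lowers its square root by at most $\sqrt{6\ell_T}$.

An optimizer for $T^\star(y_T)$ is therefore feasible in round $t$. Hence $|n^t|\le T^\star(y_T)$, and $|\mathcal P|w^t\ge n^t$ coordinatewise.

*Step 2: the optimistic evidence is large.* The algorithm does not stop in round $T$. So for some $j\ne1$ and some $x$, the statistics of that round satisfy

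$$
Z:=F_1^{\rm lo}(x)+F_j^{\rm up}(x)<\beta_T.
$$

Write $Z=E_1+E_j+E_0$. Here $E_1,E_j$ are the two online terms and $E_0$ is the sum of the two offline terms.

For each $t\in\mathcal P$, the vector $|\mathcal P|w^t$ satisfies constraint $(j,x)$ of round $t$. Averaging over $\mathcal P$ and using (C.2),

$$
\sum_{t\in\mathcal P}\big[w_1^tq(\tilde\mu_1^t-x)+w_j^tq(x-\tilde\mu_j^t)\big]+E_0
\ge L+350\big(\sqrt{\beta_T\ell_T}+\ell_T\log(ek)\big).\tag{C.4}
$$

*Step 3: optimism adds little.* Let $\sigma=(\sqrt{12}+2\sqrt6)\sqrt{\ell_T}$, so that $\sigma^2\le70\ell_T$. Put $y=(\hat\mu_{1,N_1(T)}-x)_+$, so that $E_1=N_1(T)y^2/2$.

On $\mathcal E_T$, we have $(\tilde\mu_1^t-x)_+\le y+\sigma/\sqrt{N_1(t)}$. Expand the square and apply (C.1) and Lemma C.3:

$$
\sum_{t\in\mathcal P}w_1^tq(\tilde\mu_1^t-x)\le E_1+4\sigma\sqrt{E_1}+\sigma^2\big(\log(ek)+2\epsilon^{-1/2}\big).
$$

The same bound holds for arm $j$, with $E_j$ in place of $E_1$.

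We have $\sqrt{E_1}+\sqrt{E_j}\le\sqrt{2\beta_T}$, $4\sqrt{140}\le48$ and $\ell_T\epsilon^{-1/2}=\sqrt{\beta_T\ell_T}$. So the left side of (C.4) is less than

$$
\beta_T+48\sqrt{\beta_T\ell_T}+140\ell_T\log(ek)+280\sqrt{\beta_T\ell_T}
\le L+332\sqrt{\beta_T\ell_T}+140\ell_T\log(ek),
$$

where we used $12\ell_T\le4\sqrt{\beta_T\ell_T}$. This contradicts (C.4). ∎

*Proof of (4.1).* At most $\epsilon T$ rounds precede the window. Lemmas C.2 and C.4 therefore give

$$
T-1\le\epsilon T+3T^\star(8\gamma_T)+\frac{T^\star(y_T)}{1-\epsilon}.
$$

By Lemma A.1,

$$
T\le2+T^\star(z_T),\qquad z_T=(1-\epsilon_T)^{-2}(24\gamma_T+y_T).\tag{C.5}
$$

If $y_T\ne0$, then $\ell_T\log(ek)\le\gamma_T/6$. So in both cases $y_T\le L+C(\sqrt{L\ell_T}+\gamma_T)$. Since $(1-\epsilon_T)^{-2}\le1+3\epsilon_T$ and $\epsilon_TL\le\ell_T$, we obtain

$$
z_T\le L+C\big(\sqrt{L\ell_T}+\gamma_T\big)\le C\beta_T.\tag{C.6}
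$$

Condition (C.5) is deterministic. By Lemma A.1 and (C.6), any $T$ satisfying it obeys

$$
T\le2+8Hz_T\le C(1+H)\beta_T\le C(1+H)K\sqrt T.
$$

So there is a largest such integer $T_0$, and $\ell_{T_0}\le C\ell$.

Let $R$ be the round in which the algorithm stops. For $T>T_0$, we have shown that $\{R>T\}\subseteq\mathcal E_T^c$. By (C.1),

$$
\mathbb E[\tau_\delta]\le k+\sum_{T\ge1}\mathbb P(R>T)\le k+T_0+1\le T^\star(z_{T_0})+k+3.
$$

Finally, $\gamma_{T_0}\le C\min\{\ell\log k,\ L+\ell\}$, and (C.6) gives (4.1). ∎

## Appendix D: Proof of Theorem 5.1

We follow Kaufmann et al. (2016). Assume $\mathbb E[\tau_\delta]<\infty$, and let $N$ be the vector of final online counts. Fix $j\ne1$ and $x\in[\mu_j,\mu_1]$.

By Wald's identity, $\mathbb E[R_j(N,x)]=0$. The expected log-likelihood ratio against $Q_{j,x}$ is therefore $I_j(\mathbb E[N],x)$. Apply the data-processing inequality to the event $\{\tau_\delta<\infty,\hat I=1\}$ and use Lemma A.3:

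$$
I_j(\mathbb E[N],x)\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge\log\frac1{2.4\delta}\ge L-1.
$$

Thus $\mathbb E[N]$ is feasible at level $L-1$. ∎

## Appendix E: Proof of Theorem 5.2

In this appendix, implied constants may depend on the instance and on $\rho$.

For $y\in\mathbb R^J$, define

$$
\psi(y)=\min\Big\{\sum_id_i:\ \tfrac12(u_j^2d_1+v_j^2d_j)\ge y_j\ \ (j\in J),\quad d_i\ge0\text{ whenever }w_i^*=0\Big\}.\tag{E.1}
$$

**Lemma E.1.**

1. *If $g_j(w)>0$, then $\phi_j(w,\cdot)$ has a unique minimizer, which lies in $(\mu_j,\mu_1)$. Both arms contribute positively there, and the function is strongly convex near it.*
2. *The minimizer $w^*$ is unique, and $w_j^*=0$ for every $j\notin J\cup\{1\}$.*
3. *The set $\Lambda$ is a nonempty polytope, and $\psi(y)=\max_{\lambda\in\Lambda}\langle\lambda,y\rangle$. In particular $\psi$ is Lipschitz. Problem (E.1) has an optimizer of norm $O(\|y\|)$.*
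4. *There is $\alpha>0$ such that, if $(\mu,a,b,\rho)$ is perturbed by at most a small $r$, keeping $\rho\ge0$, the program defining $t^*$ stays feasible and all its optimizers are within $O(r^\alpha)$ of $w^*$.*

*Proof.* (1) Split $\phi_j=f_1+f_j$ by arm. Both parts are convex and continuously differentiable, and each has zero derivative exactly where it vanishes. At a minimizer $f_1'+f_j'=0$, so either both parts vanish or neither does. Since $g_j(w)>0$, neither does.

This forces $\mu_j<x<\mu_1$. A positive truncated quadratic is strongly convex nearby, which gives the remaining claims.

(2) At any optimizer, a positive coordinate $j\ne1$ has a tight constraint, since otherwise it could be decreased.

Suppose $w\ne w'$ are both optimal, and let $d=w-w'$. As $\sum_id_i=0$, some $j\ne1$ has $d_j\ne0$ and $d_1d_j\le0$. The midpoint $\bar w$ is optimal and $\bar w_j>0$, so $g_j(\bar w)=1$.

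Let $x$ minimize $\phi_j(\bar w,\cdot)$. The values $\phi_j(w,x)$ and $\phi_j(w',x)$ are at least one and average to one. Hence $x$ minimizes both functions. Subtracting the first-order conditions gives

$$d_1(\mu_1-x)=d_j(x-\mu_j).$$

By (1), this implies $d_1d_j>0$, a contradiction.

(3) Problem (E.1) is always feasible, because $u_j,v_j>0$. Suppose some $d$ is feasible for $y=0$ and has negative sum. After adding a small constant to each coordinate, all constraints are strict and the sum is still negative.

For $j\in J$, we then have $d_1q(\mu_1-x)+d_jq(x-\mu_j)>0$ near $x_j$. On the rest of $[\mu_j,\mu_1]$, the function $\phi_j(w^*,\cdot)$ exceeds one by a fixed margin. The constraints outside $J$ also have a margin. So $w^*+sd$ is feasible and cheaper for small $s>0$, which is impossible.

Thus $\psi(0)=0$. Linear programming duality gives $\Lambda\ne\emptyset$ and the formula for $\psi$. The set $\Lambda$ is bounded because $v_j>0$.

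The optimizers of (E.1) form a nonempty polyhedron with a fixed matrix and a right-hand side of size $O(\|y\|)$. Hoffman (1952) bounds the distance from a point to such a polyhedron by a constant, depending only on the matrix, times the constraint violation. Apply this to the origin.

(4) For nearby parameters, the minimum over $x$ is attained in a fixed compact interval. So $g_j$ is jointly continuous in $w$ and the parameters.

For every $\varepsilon>0$, the vector $w^*+\varepsilon\mathbf 1$ is strictly feasible, and it stays feasible under small perturbations. Perturbed optimizers therefore have sum at most $t^*+o(1)$. Their limit points are feasible, and hence equal $w^*$.

Let $\omega(r)$ be the supremum of $\|w-w^*\|$ over optimizers for perturbations of size at most $r$. We have shown that $\omega(r)\to0$. By the Tarski–Seidenberg theorem, $\omega$ is semialgebraic. A semialgebraic function that tends to zero at $0^+$ is $O(r^\alpha)$ for some $\alpha>0$ (Łojasiewicz's inequality; Bochnak et al., 1998, Section 2.6). ∎

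By part 3, $\kappa=\mathbb E[\psi(G)]$, which is zero if $\Lambda$ is a singleton. By part 1, each $G_j$ has its own independent component of positive variance. So distinct $\lambda,\lambda'\in\Lambda$ give

$$\kappa\ge\tfrac12\mathbb E|\langle\lambda-\lambda',G\rangle|>0.$$

This proves the last assertion of the theorem.

Define $G_j^L=R_j(\lfloor Lw^*\rfloor,x_j)/\sqrt L$ for $j\ne1$. The vector $G^L=(G_j^L)_{j\in J}$ is centered Gaussian, and its covariance converges to that of $G$. Consequently

$$
\mathbb E[\psi(-G^L)]\to\kappa,\qquad \sup_L\mathbb E[\psi(-G^L)^2]<\infty.\tag{E.2}
$$

### E.1 Proof of part (a)

Let $N$ be the final counts and $D_L=(\tau_\delta-t^*L)/\sqrt L$. It suffices to consider a sequence $L\to\infty$ along which $\mathbb E[D_L]$ is bounded above.

Fix $j\ne1$ and $x\in[\mu_j,\mu_1]$. Consider the event that the algorithm outputs arm 1 while the log-likelihood ratio against $Q_{j,x}$ is below $L-L^{1/4}$. By Lemma A.3 and a change of measure, its probability is at most $e^{L-L^{1/4}}\delta=e^{-L^{1/4}}$. Since $m_i\le\rho_iL$, we have

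$$
L\phi_j(N/L,x)+R_j(N,x)\ge L-L^{1/4}\tag{E.3}
$$

with probability at least $1-\delta-e^{-L^{1/4}}$.

*The allocation converges.* By Markov's inequality, $N/L$ is tight. Kolmogorov's maximal inequality then gives $R_j(N,x)=O_{\mathbb P}(\sqrt L)$.

Let $w$ be any weak limit of $N/L$. Applying (E.3) to a countable dense set of $x$ shows that $w$ is almost surely feasible. Fatou's lemma gives $\mathbb E|w|\le t^*$. By uniqueness, $w=w^*$ almost surely, so $N/L\to w^*$ in probability.

Now apply the maximal inequality to the indices within $\varepsilon L$ of $Lw_i^*$, and let $\varepsilon\to0$. This gives

$$
S_i(N_i)-S_i(\lfloor Lw_i^*\rfloor)=o_{\mathbb P}(\sqrt L).\tag{E.4}
$$

*The fluctuations are feasible for (E.1).* Let $\mathcal A$ be the event that (E.3) holds at $x_j$ for all $j\in J$. Since $\phi_j$ is affine in $w$, on $\mathcal A$ the vector $d=(N-Lw^*)/\sqrt L$ is feasible in (E.1) for

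$$
y_j=-\big(R_j(N,x_j)+L^{1/4}\big)/\sqrt L .
$$

So $D_L\ge\psi(y)$ on $\mathcal A$. By (E.4), $(\psi(-G^L)-D_L)_+\to0$ in probability.

*Passing to expectations.* On $\mathcal A\cap\{D_L<0\}$, all counts are at most $t^*L$. There,

$$
(D_L)_-=O\Big(1+L^{-1/2}\sum_i\Big(|S_i'|+\max_{n\le t^*L}|S_i(n)|\Big)\Big),
$$

which has bounded second moment by Doob's inequality. Outside $\mathcal A$, we have $(D_L)_-\le t^*\sqrt L$, while $L\,\mathbb P(\mathcal A^c)\to0$.

Together with (E.2), this shows that $(\psi(-G^L)-D_L)_+$ is uniformly integrable. Its mean tends to zero, so $\liminf\mathbb E[D_L]\ge\kappa$. ∎

### E.2 Proof of part (b)

Set $M=\lceil L^2\rceil$, $n_0=\lceil L^{1/3}\rceil$, $\zeta=\log(L+2)$ and $\theta=\zeta^{-4}$. Say that an arm $h$ *passes* if $Z_{hj}\ge\beta_M$ for all $j\ne h$.

**Algorithm 2.**

1. Pull each arm $n_0$ times. Let $h$ have the largest online sample mean.
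2. Let $\hat n$ solve $\mathsf P(h,\hat\mu,\hat a,\hat b,L)$, with $\hat n=0$ if the program is infeasible. Bring the count of arm $i$ to
$$N_i=\min\{M,\max\{n_0,\lfloor\hat n_i-\theta L\rfloor\}\}.$$
3. Call an integer vector $n$ with $N_i\le n_i\le M$ *safe* if $h$ would pass at counts $n$ for all online sample means $\check\mu$ satisfying
$$|\check\mu_i-\hat\mu_{i,N_i}|\le\zeta\sqrt{1/N_i-1/n_i}\quad\text{for all }i.\tag{E.5}$$
If a safe vector exists, bring the counts to one with the smallest sum.

Output $h$ if it now passes. Otherwise run Algorithm 1 on fresh online samples, without offline data.

Two applications of Lemma C.1 show that Algorithm 2 is $\delta$-PAC.

*A good event.* Consider the centered Gaussian variables $S_i'$, the increments $S_i(n')-S_i(n)$ for $0\le n<n'\le M$, and the differences $\hat\mu_{i,n'}-\hat\mu_{i,n}$ for $1\le n<n'\le M$. The last of these has variance $1/n-1/n'$. Let $\mathcal G$ be the event that all of them are within $\zeta$ standard deviations of zero. Then

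$$
\mathbb P(\mathcal G^c)=O(M^2e^{-\zeta^2/2}),
$$

which decays faster than any power of $L$. The three stages use at most $kM$ pulls. The fallback has conditional expected cost $O(L)$ by Theorem 4.1. So $\mathcal G^c$ contributes $o(1)$ to $\mathbb E[\tau_\delta]$.

From now on we work on $\mathcal G$ with $L$ large, and all estimates are uniform on $\mathcal G$. On this event, $h$ passes at every safe vector. It remains to exhibit a cheap one.

*The first two stages.* We have $h=1$. After dividing the program by $L$, its parameters are within $O(\zeta L^{-1/6})$ of $(\mu,a,b,\rho)$. Here $\hat a_i,\hat b_i$ are irrelevant when $\rho_i=0$. By Lemma E.1(4), $\hat n/L=w^*+o(\theta)$. Therefore

$$
N_i=n_0\ \text{ if }w_i^*=0,\qquad N_i=Lw_i^*-(1+o(1))\theta L\ \text{ if }w_i^*>0.
$$

*A candidate vector.* Since $\|G^L\|=O(\zeta)$, Lemma E.1(3) provides an optimizer $d$ for $\psi(-G^L)$ with $\|d\|=O(\zeta)$. Fix $\varepsilon>0$ and set

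$$
n_i=\big\lceil Lw_i^*+\sqrt L\,(d_i+\varepsilon)\big\rceil.
$$

This vector is used only for comparison, so the algorithm need not know it. It satisfies $N_i\le n_i\le M$, because $n_0=o(\sqrt L)$ and $\zeta\sqrt L=o(\theta L)$.

We claim that every $\check\mu$ satisfying (E.5) obeys

$$
s_in_i(\check\mu_i-\mu_i)=S_i(\lfloor Lw_i^*\rfloor)+o(\sqrt L).\tag{E.6}
$$

- If $w_i^*=0$, then $n_i=O(\zeta\sqrt L)$ and $|\check\mu_i-\mu_i|\le2\zeta/\sqrt{n_0}$. The left side is $O(\zeta^2L^{1/3})$.
- If $w_i^*>0$, then $n_i|\check\mu_i-\hat\mu_{i,n_i}|=O(\zeta\sqrt{\theta L})=O(\sqrt L/\zeta)$. Moreover, $|S_i(n_i)-S_i(\lfloor Lw_i^*\rfloor)|=O(\zeta^{3/2}L^{1/4})$.

This proves (E.6).

*The candidate is safe.* Fix $j\ne1$. Let $F=F_1^{\rm lo}+F_j^{\rm up}$, computed at counts $n$ and means $\check\mu$. By (E.6) and $|S_i'|=O(\zeta\sqrt L)$, the derivative of $F/L-\phi_j(w^*,\cdot)$ is $O(\zeta/\sqrt L)$ on bounded intervals.

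By Lemma E.1(1), there is $c>0$ such that, on a fixed neighborhood of $x_j$,

$$
F(x)\ge F(x_j)+cL(x-x_j)^2-O(\zeta\sqrt L)\,|x-x_j|.
$$

At the endpoints of this neighborhood, $F$ exceeds $F(x_j)$. As $F$ is convex, its minimum lies inside. Hence $\inf_xF(x)\ge F(x_j)-O(\zeta^2)$.

Now apply $q(y+e)\ge q(y)+y_+e$ to each of the four terms of $F(x_j)$, and use (E.6) and $m_i=\rho_iL+O(1)$:

$$
\inf_xF(x)\ge L\phi_j(n/L,x_j)+\sqrt L\,G_j^L-o(\sqrt L).
$$

For $j\in J$, the constraints on $d$ show that the right side is at least

$$
L+\tfrac12\varepsilon(u_j^2+v_j^2)\sqrt L-o(\sqrt L).
$$

For $j\notin J$, it is at least $g_j(w^*)L-o(L)$, where $g_j(w^*)>1$. Both bounds exceed $\beta_M=L+O(\log L)$, so $n$ is safe.

On $\mathcal G$ we conclude that

$$
\tau_\delta\le|n|\le t^*L+\sqrt L\,\big(\psi(-G^L)+k\varepsilon\big)+k.
$$

Take expectations, use (E.2), and let $\varepsilon\to0$. This gives $\mathbb E[\tau_\delta]\le t^*L+\kappa\sqrt L+o(\sqrt L)$, and part (a) gives the reverse inequality. ∎
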